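# EXACT DIMENSION-FREE RATES FOR DETERMINISTIC MULTIPLIER METHODS WITH PENALTY FUNCTIONS OF BOUNDED CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Jacobian uniqueness conditions, the convergence ratio of the augmented Lagrangian method is governed by the penalty parameter and the Hessian of the value function. We determine how far this ratio can be improved when that Hessian has its spectrum in $[m,M]$. The competing methods are deterministic and learn about the problem only from $N$ exactly solved subproblems. They may use any multiplier update and any adaptively chosen $C^2$ penalty functions whose Hessians are uniformly greater than $-mI$ and, at step $k$, at most $c_kI$. For at least $3N+1$ constraints, we compute the minimax error exactly for all $c_1,\dots,c_N>\max\{0,-m\}$. For large penalties, the optimal factor per step is asymptotic to $(M-m)/(4c_k)$ if the value function is quadratic, and to $(M-m)/(2c_k)$ if its Hessian may vary within the given bounds. The ordinary quadratic penalty attains both optima, so matrix and nonquadratic penalties give no worst-case gain. We also show that the order $1/c_k$ cannot be improved by any prescribed vanishing factor, even asymptotically on $C^2$ problems with one constraint.

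*Mathematics subject classification:* 90C30, 90C60.

*Key words:* Nonlinear programming, Augmented Lagrangian method, Value function, Rate of convergence, Lower bound.

## 1. Introduction

We study the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\tag{1.1}$$

with $C^2$ data and $d$ constraints in total. We write $y=(\mu,\lambda)\in\mathbb R^d$ for a multiplier vector and $\bar y$ for the multiplier at a solution $\bar x$. The value function is

$$p(u)=\min\{f(x):h(x)+u_h=0,\ g(x)+u_g\le0\},\qquad u=(u_h,u_g)\in\mathbb R^d.$$

In local statements, $x$ is confined to a small ball around $\bar x$. In terms of $p$, the augmented Lagrangian method (ALM) of Hestenes [8], Powell [12] and Rockafellar [13] reads

$$u^k=\operatorname*{argmin}_u\Big\{p(u)-(y^{k-1})^\top u+\frac{c_k}2\|u\|^2\Big\},\qquad y^k=y^{k-1}-c_ku^k.\tag{1.2}$$

Bertsekas [3, Proposition 2.7] expressed its rate through $\nabla^2p(0)$ for equality constraints. Zhang, Zhang and Wu [16, Theorem 4.2] did so for problem (1.1) under the Jacobian uniqueness conditions. If the eigenvalues of $\nabla^2p(0)$ lie in $[m,M]$ and $c_k=c$ is large enough, the asymptotic Q-linear ratio is at most

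$$\max\Big\{\frac{|m|}{c+m},\frac{|M|}{c+M}\Big\}.\tag{1.3}$$

We ask how much of (1.3) can be removed by changing the update or the penalty term. Throughout, $m<M$ and $c_k>\max\{0,-m\}$. A *multiplier method with bounds $\{c_k\}$* is any deterministic procedure of the following form.

**Step 0.** Receive $y^0$ and $R>0$ with $\|y^0-\bar y\|\le R$. Set $k=1$.

**Step 1.** Using all earlier answers, choose $\varepsilon_k>0$ and $\psi_k\in C^2(\mathbb R^d)$ with

$$(\varepsilon_k-m)I\preceq\nabla^2\psi_k(u)\preceq c_kI,\qquad u\in\mathbb R^d.\tag{1.4}$$

**Step 2.** Receive the minimizer $u^k$ of $p+\psi_k$ and the value $p(u^k)$.

**Step 3.** Form an estimate $\widehat y^k$ of $\bar y$ by any rule, increase $k$, and return to Step 1.

The rules may depend on $d,m,M,\{c_k\}$ and the number $N$ of steps, and they need not be continuous. The method has no other access to the problem. The lower bound in (1.4) makes the subproblem strongly convex whenever $\nabla^2p\succeq mI$. Subject to (1.4), the definition covers extrapolated and quasi-Newton updates, separate penalty parameters for the constraints, full penalty matrices and nonquadratic penalties.

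Let $\mathcal P$ be the class of $p\in C^2(\mathbb R^d)$ with $mI\preceq\nabla^2p\preceq MI$ everywhere, and let $\mathcal Q$ consist of its quadratic members. Put

$$\theta_k=\frac{c_k+m}{c_k+M},\qquad \rho_k=\frac{1-\sqrt{\theta_k}}{1+\sqrt{\theta_k}},\qquad Q_N=\prod_{k=1}^N\rho_k,\qquad E_N=\frac{2Q_N}{1+Q_N^2},$$

$$\beta_0=1,\qquad \beta_k=\frac{\beta_{k-1}+\sqrt{\theta_k(\beta_{k-1}^2-1+\theta_k)}}{1-\theta_k}.\tag{1.5}$$

We prove that, for $d\ge3N+1$, **the smallest worst-case value of $\|\widehat y^N-\bar y\|/R$ over all such methods equals $E_N$ on $\mathcal Q$ and $1/\beta_N$ on $\mathcal P$.** The bound $E_N$ is also achieved, as $y^0\to\bar y$, on every problem that satisfies the Jacobian uniqueness conditions and has $mI\preceq\nabla^2p(0)\preceq MI$. For large $c$, the leading terms of the factors per step are as follows.

| Spectral interval | Estimate (1.3) | Optimum on $\mathcal P$ | Optimum on $\mathcal Q$ |
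|---|---|---|---|
| $[0,M]$ | $M/c$ | $M/(2c)$ | $M/(4c)$ |
| $[-M,M]$ | $M/c$ | $M/c$ | $M/(2c)$ |

Some growth of $d$ with $N$ is necessary, because $d+1$ subproblems determine $\bar y$ when $p$ is quadratic. Randomized methods are not treated.

The closest earlier results concern one fixed scalar quadratic penalty. A subproblem then evaluates the gradient of a dual function with condition number $(c+M)/(c+m)$. Step lengths for this dual iteration were studied in [2]. In this special case, our result on $\mathcal Q$ reduces to the optimality of the Chebyshev method [9, 10]. Our result on $\mathcal P$ reduces to the lower bound of Drori and Taylor [5] and the matching method of Taylor and Drori [15], on which Section 4 is modelled. For variable scalar parameters, accelerated proximal methods appear in [1, 7], and exact lower bounds for the objective gap of convex functions appear in [6].

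To our knowledge, neither the exact errors for variable $c_k$ nor the lower bounds for general penalty functions were known. General penalties need a new argument. The classical proofs hide new information in a direction orthogonal to the query point. With a general $\psi_k$, the point at which the dual gradient is evaluated is $c_ku^k-\nabla\psi_k(u^k)$, which depends on the answer. We resolve this circularity with Brouwer's theorem on $\mathcal Q$ and the Borsuk–Ulam theorem on $\mathcal P$.

Section 2 collects properties of the subproblems. Sections 3 and 4 treat $\mathcal Q$ and $\mathcal P$. Section 5 gives an asymptotic lower bound with one constraint.

## 2. Properties of the Penalized Subproblems

**Definition 2.1.** *The Jacobian uniqueness conditions hold at $(\bar x,\bar y)$ if it is a Karush–Kuhn–Tucker pair of (1.1), the gradients of the active constraints are linearly independent, strict complementarity holds, and the Hessian of the Lagrangian is positive definite on the critical cone.*

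Under these conditions, $p$ is $C^2$ near $0$ and $\nabla p(0)=\bar y$; see [16, Section 4 and Lemma 4.1]. Conversely, the value function can be prescribed.

**Lemma 2.1.** *Every $p\in\mathcal P$ is the value function of a problem with $d$ linear equality constraints that satisfies the Jacobian uniqueness conditions, with $\bar y=\nabla p(0)$. If $p\in\mathcal Q$, it is a quadratic program.*

*Proof.* Take $f=p$ and $h(x)=-x$. The constraint Jacobian is $-I$, the critical cone is $\{0\}$, and stationarity gives $\bar y=\nabla p(0)$. □

For $p\in C^3$ one may instead take $f(x_1,x_2)=p(x_1)+\frac12\|x_2-\nabla p(x_1)\|^2$ and $h(x)=-x_1$. The reduced Hessian is then $I$, and $\bar x=(0,\bar y)$. The primal solution of the $k$-th subproblem is $(u^k,-\nabla\psi_k(u^k))$, so revealing it adds no information. The lower bounds of Sections 3 and 4 therefore also apply to estimates of $\bar x$.

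Write $\Delta=M-m$, and associate with $p$ the maps

$$a(u)=\nabla p(u)-mu,\qquad w(u)=\nabla p(u)-Mu.\tag{2.1}$$

They satisfy $a(u)-w(u)=\Delta u$.

**Lemma 2.2.** *Let $\psi\in C^2(\mathbb R^d)$ satisfy $(\varepsilon-m)I\preceq\nabla^2\psi\preceq cI$ with $\varepsilon>0$. Put $\vartheta=\varepsilon/(\varepsilon+\Delta)$ and $\theta=(c+m)/(c+M)$. There is a $C^1$ map $\Psi:\mathbb R^d\to\mathbb R^d$ with symmetric Jacobian,*

$$\vartheta I\preceq\mathcal J\Psi\preceq\theta I,\tag{2.2}$$

*such that, for every $p\in\mathcal P$, a point $u$ minimizes $p+\psi$ if and only if $a(u)=\Psi(w(u))$.*

*Proof.* Since $\psi+\frac M2\|\cdot\|^2$ is strongly convex, $u\mapsto-\nabla\psi(u)-Mu$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Define

$$\Psi(-\nabla\psi(u)-Mu)=-\nabla\psi(u)-mu.$$

Then $\mathcal J\Psi=(\nabla^2\psi+mI)(\nabla^2\psi+MI)^{-1}$, which gives (2.2). The linear bijection $(u,v)\mapsto(v-Mu,v-mu)$ carries the graph of $-\nabla\psi$ onto the graph of $\Psi$. Hence $a(u)=\Psi(w(u))$ is equivalent to $\nabla p(u)+\nabla\psi(u)=0$. Finally, $p+\psi$ is strongly convex. □

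We denote by $\Psi_k$ the map belonging to $\psi_k$. In proving lower bounds we may assume $y^0=0$ and $R=1$. Indeed, replacing $p$ and $\psi$ by

$$R^{-2}\big(p(Ru)-R(y^0)^\top u\big)\quad\text{and}\quad R^{-2}\big(\psi(Ru)+R(y^0)^\top u\big)$$

preserves the Hessian bounds and replaces $\bar y$ by $(\bar y-y^0)/R$.

## 3. The Optimal Local Rate of Convergence

Fix $N\ge1$ and put $D(t)=\prod_{k=1}^N(t+c_k)$. The function in the next lemma is the classical Chebyshev–Markov rational function; see [4]. We include the short proof.

**Lemma 3.1.** *There is a monic polynomial $s_*$ of degree $N$ such that $r_*=s_*/D$ satisfies $|r_*|\le E_N$ on $[m,M]$. There are also nodes $M=t_0>\dots>t_N=m$ and weights $\pi_i>0$ with $\sum_i\pi_i=1$ such that every monic polynomial $s$ of degree $N$ satisfies*

$$\sum_{i=0}^N\pi_i\Big(\frac{s(t_i)}{D(t_i)}\Big)^2\ge E_N^2.\tag{3.1}$$

*Proof.* Substitute $t=\frac{M+m}2+\frac\Delta4(z+z^{-1})$. Then $t+c_k=\frac{\Delta}{4\rho_k}(1+\rho_kz)(1+\rho_k/z)$. Define

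$$B(z)=\prod_{k=1}^N\frac{z+\rho_k}{1+\rho_kz},\qquad r_*=\frac{E_N}2\big(B(z)+B(1/z)\big).$$

The product $Dr_*$ is a real Laurent polynomial of degree at most $N$, invariant under $z\mapsto1/z$. It is therefore a polynomial $s_*$ in $t$ of degree at most $N$. As $z\to\infty$, we have $r_*\to\frac{E_N}2(Q_N^{-1}+Q_N)=1$, so $s_*$ is monic of degree $N$.

Each factor of $B$ is an automorphism of the unit disc fixing $\pm1$. As $z$ traverses the upper unit semicircle, $t$ decreases from $M$ to $m$ and $\arg B$ increases from $0$ to $N\pi$. There $r_*=E_N\cos(\arg B)$. This gives the bound on $|r_*|$ and nodes with $r_*(t_i)=(-1)^iE_N$.

Put $\pi_i=E_ND(t_i)/\prod_{j\ne i}|t_i-t_j|$. The $N$-th divided difference of a monic polynomial $s$ of degree $N$ is $1$, so

$$\sum_{i=0}^N(-1)^i\pi_i\frac{s(t_i)}{D(t_i)}=E_N.$$

Taking $s=s_*$ gives $\sum_i\pi_i=1$. The Cauchy–Schwarz inequality now gives (3.1). □

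The optimal estimate is a fixed affine combination of the ordinary ALM multipliers.

**Theorem 3.1.** *There are numbers $\alpha_0,\dots,\alpha_N$, depending only on $m,M,c_1,\dots,c_N$, with the following property. Suppose that the Jacobian uniqueness conditions hold and $mI\preceq\nabla^2p(0)\preceq MI$. Let $y^k$ be generated by (1.2), using the local minimizers near $0$. Then, as $y^0\to\bar y$,*

$$\Big\|\sum_{k=0}^N\alpha_ky^k-\bar y\Big\|\le\big(E_N+o(1)\big)\|y^0-\bar y\|.$$

*For $p\in\mathcal Q$, this holds for every $y^0$ without the $o(1)$ term.*

*Proof.* Let $P=\nabla^2p(0)$. Since $P+c_kI\succ0$, the equation $\nabla p(u)+c_ku=y$ defines a $C^1$ local minimizer $u(y)$ for $y$ near $\bar y$. The update in (1.2) has Jacobian $P(P+c_kI)^{-1}$ at $\bar y$. Thus

$$y^k-\bar y=r_k(P)(y^0-\bar y)+o(\|y^0-\bar y\|),\qquad r_k(t)=\prod_{j=1}^k\frac t{t+c_j},$$

with no remainder if $p$ is quadratic.

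The polynomial $Dr_k$ is monic of degree $N$ and vanishes at $0$ to order exactly $k$. Hence $Dr_0,\dots,Dr_N$ form a basis of the polynomials of degree at most $N$. Write $r_*=\sum_k\alpha_kr_k$. Comparing leading coefficients gives $\sum_k\alpha_k=1$. The result follows from $\|r_*(P)\|\le E_N$. □

For the lower bound we use a model problem on $H=\mathbb R^{N+1}$:

$$T=\operatorname{diag}(t_0,\dots,t_N),\qquad \tilde y=(\sqrt{\pi_0},\dots,\sqrt{\pi_N}),\qquad \tilde p(u)=\tilde y^\top u+\tfrac12u^\top Tu.$$

Let $\tilde a,\tilde w$ be the maps (2.1) for $\tilde p$. For $\gamma>-m$ and $\sigma=(\gamma+m)/(\gamma+M)$, direct calculation gives

$$\tilde a(u)-\sigma\tilde w(u)=(1-\sigma)\big(\tilde y+(T+\gamma I)u\big).\tag{3.2}$$

Given $\gamma_1,\dots,\gamma_k>-m$ with $k\le N$, define the rational Krylov space [14]

$$K_k=\{s(T)D_k(T)^{-1}\tilde y:\deg s<k\},\qquad D_k(t)=\prod_{j=1}^k(t+\gamma_j),\qquad K_0=\{0\}.$$

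These spaces are nested. Also $\dim K_k=k$, because the nodes are distinct and no entry of $\tilde y$ vanishes.

**Lemma 3.2.** *(i) Let $k<N$ and $\sigma=(\gamma_{k+1}+m)/(\gamma_{k+1}+M)$. If $\tilde a(u)-\sigma\tilde w(u)\in K_k$, then $\tilde a(u),\tilde w(u)\in K_{k+1}$.*

*(ii) If $D_N\le D$ on $[m,M]$, then $\operatorname{dist}(\tilde y,K_N)\ge E_N$.*

*Proof.* (i) By (3.2), $\eta=\tilde y+(T+\gamma_{k+1}I)u$ belongs to $K_k$. Hence $u=(T+\gamma_{k+1}I)^{-1}(\eta-\tilde y)$ and $\nabla\tilde p(u)=\eta-\gamma_{k+1}u$ both belong to $K_{k+1}$.

(ii) Every element of $\tilde y-K_N$ has the form $s(T)D_N(T)^{-1}\tilde y$ with $s$ monic of degree $N$. Use $0<D_N(t_i)\le D(t_i)$ and (3.1). □

The next lemma is the main step. It lets us answer a general penalty function so that, inside the model problem, it acts as a scalar quadratic penalty that respects the same bound.

**Lemma 3.3.** *Let $K\subset H$ be a subspace and $U:K\to\mathbb R^d$ a linear isometry. Let $F\perp UK$ be a subspace of $\mathbb R^d$ whose dimension is even and exceeds $\dim K$. Let $\Psi,c,\vartheta,\theta$ be as in Lemma 2.2. Then there are $\tilde u\in H$, a unit vector $\nu\in F$ and $\sigma\in[\vartheta,\theta]$ such that*

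$$\tilde a(\tilde u)=U^\top\Psi(\widehat w)+\sigma b^\perp,\qquad \nu^\top\Psi(\widehat w)=\sigma\|b^\perp\|.\tag{3.3}$$

*Here $\tilde w(\tilde u)=b+b^\perp$ with $b\in K$ and $b^\perp\perp K$, and $\widehat w=Ub+\|b^\perp\|\nu$.*

*Proof.* Let $\Pi_F$ be the orthogonal projection onto $F$. The $C^1$ map $b\mapsto\Pi_F\Psi(Ub)$ from $K$ to $F$ has an image of measure zero. Choose $e\in F$ outside this image with $\|e\|\le1$, and put $\Psi_e=\Psi-e$. Since $\dim F$ is even, there is a skew-symmetric orthogonal map $S$ of $F$. Then

$$\nu(b)=\frac{S\,\Pi_F\Psi_e(Ub)}{\|\Pi_F\Psi_e(Ub)\|}$$

is a continuous unit vector in $F$, and $\nu(b)^\top\Psi_e(Ub)=0$.

For $w=b+b^\perp\in H$, write $\nu=\nu(b)$ and $\widehat w=Ub+\|b^\perp\|\nu$. Define

$$\sigma(w)=\int_0^1\nu^\top\mathcal J\Psi\big(Ub+s\|b^\perp\|\nu\big)\nu\,\mathrm ds,\qquad \Gamma(w)=U^\top\Psi_e(\widehat w)+\sigma(w)b^\perp.$$

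Both maps are continuous. Moreover, $\sigma(w)\in[\vartheta,\theta]$, $\|\widehat w\|=\|w\|$ and

$$\nu^\top\Psi_e(\widehat w)=\sigma(w)\|b^\perp\|.\tag{3.4}$$

With $X=\Psi_e(\widehat w)-\theta\widehat w$, it follows that

$$\|\Gamma(w)-\theta w\|^2=\|U^\top X\|^2+(\nu^\top X)^2\le\|X\|^2.$$

By (2.2), the map $\Psi-\theta I$ is $(\theta-\vartheta)$-Lipschitz. Therefore

$$\|\Gamma(w)-\theta w\|\le\|\Psi(0)\|+1+(\theta-\vartheta)\|w\|.\tag{3.5}$$

By (3.2), the affine map $\tilde a-\theta\tilde w$ has an inverse $\Lambda$. The linear part of $\tilde w\circ\Lambda$ is $(1-\theta)^{-1}(T-MI)(T+cI)^{-1}$. Its norm is at most $\Delta/((1-\theta)(c+m))=1/\theta$. Thus (3.5) gives

$$\big\|\tilde w\big(\Lambda(\Gamma(w)-\theta w)\big)\big\|\le C+(1-\vartheta/\theta)\|w\|,$$

with $C$ independent of $e$. By Brouwer's theorem, the map inside the norm has a fixed point $w$ with $\|w\|\le C\theta/\vartheta$. The point $\tilde u=\Lambda(\Gamma(w)-\theta w)$ satisfies $\tilde w(\tilde u)=w$ and $\tilde a(\tilde u)=\Gamma(w)$. Together with (3.4), this is (3.3) for $\Psi_e$.

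Let $e\to0$ through admissible values. The triples $(\tilde u,\nu,\sigma)$ remain in a compact set, and every limit point satisfies (3.3) for $\Psi$. □

**Theorem 3.2.** *Let $d\ge3N+1$, $y^0\in\mathbb R^d$ and $R>0$. For every multiplier method with bounds $\{c_k\}$, there is $p\in\mathcal Q$ such that $\bar y=\nabla p(0)$ satisfies*

$$\|y^0-\bar y\|=R,\qquad \|\widehat y^N-\bar y\|\ge E_NR.$$

*Proof.* Assume $y^0=0$ and $R=1$. We construct the answers first and the function afterwards.

After $k$ steps we shall have numbers $\gamma_j\in(-m,c_j]$, points $\tilde u^j\in H$ and vectors $a^j,w^j\in\mathbb R^d$ for $j\le k$. We shall also have a linear isometry $U_k:K_k\to\mathbb R^d$ such that, for $j\le k$,

$$\tilde a(\tilde u^j),\tilde w(\tilde u^j)\in K_k,\qquad w^j=U_k\tilde w(\tilde u^j),\qquad U_k^\top a^j=\tilde a(\tilde u^j),\qquad a^j=\Psi_j(w^j).\tag{3.6}$$

The $j$-th answer consists of the point and the value

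$$u^j=\frac{a^j-w^j}{\Delta},\qquad \tilde p(\tilde u^j)+\frac M2\big(\|u^j\|^2-\|\tilde u^j\|^2\big).\tag{3.7}$$

Suppose that this has been done for some $k$ with $0\le k<N$. The answers so far determine $\psi_{k+1}$. The space $Y_k=U_kK_k+\operatorname{span}\{a^1,\dots,a^k\}$ has dimension at most $2k$. Hence $Y_k^\perp$ contains a subspace $F$ whose dimension is the even one of $k+1$ and $k+2$.

Apply Lemma 3.3 to $K_k,U_k,F$ and $\Psi_{k+1}$. Define $\gamma_{k+1}\in(-m,c_{k+1}]$ by $\sigma=(\gamma_{k+1}+m)/(\gamma_{k+1}+M)$. By (3.3),

$$\tilde a(\tilde u)-\sigma\tilde w(\tilde u)=U_k^\top\Psi_{k+1}(\widehat w)-\sigma b\in K_k.$$

Lemma 3.2(i) gives $\tilde a(\tilde u),\tilde w(\tilde u)\in K_{k+1}$. In particular, $b^\perp=\|b^\perp\|n$ for a unit vector $n$ spanning $K_{k+1}\cap K_k^\perp$. Extend $U_k$ by $U_{k+1}n=\nu$, and set

$$\tilde u^{k+1}=\tilde u,\qquad w^{k+1}=\widehat w,\qquad a^{k+1}=\Psi_{k+1}(\widehat w).$$

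For $j=k+1$, the relations (3.6) follow from (3.3). For $j\le k$ they persist because $\nu\perp a^j$. This completes the induction.

After $N$ answers the method returns $\widehat y^N$. Since $d\ge2N+2$, there is a unit vector $\nu_*$ orthogonal to $Y_N$ and to $\widehat y^N$. Extend $U_N$ to an isometry $U:H\to\mathbb R^d$ by sending a unit normal of $K_N$ to $\nu_*$. Define

$$p(u)=\tilde p(U^\top u)+\frac M2\big(\|u\|^2-\|U^\top u\|^2\big).$$

Then $p\in\mathcal Q$, the vector $\bar y=U\tilde y$ has norm $1$, and $w(u)=U\tilde w(U^\top u)$.

The relations (3.6) remain true for $U$ and give $U^\top u^j=\tilde u^j$. Consequently $w(u^j)=w^j$ and $a(u^j)=w^j+\Delta u^j=a^j$. By Lemma 2.2, $u^j$ minimizes $p+\psi_j$. Also, $p(u^j)$ is the value in (3.7). So the method, applied to $p$, receives exactly the constructed answers. Since $\gamma_j\le c_j$, Lemma 3.2(ii) yields

$$\|\widehat y^N-\bar y\|\ge|\nu_*^\top\bar y|=\operatorname{dist}(\tilde y,K_N)\ge E_N.\qquad\square$$

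The same proof shows that, on $\mathcal Q$, a total penalty budget is best spent evenly.

**Corollary 3.1.** *Let $d\ge3N+1$ and $c>\max\{0,-m\}$. Suppose that the method may also choose its bounds adaptively, subject to $c_1+\dots+c_N\le Nc$. The minimax relative error on $\mathcal Q$ is then the number $E_N$ belonging to $c_1=\dots=c_N=c$.*

*Proof.* Build the model problem from $D(t)=(t+c)^N$. The induction uses $c_{k+1}$ only at step $k+1$. At the end, $\sum_j\gamma_j\le Nc$, so the arithmetic–geometric mean inequality gives $D_N\le D$ on $[m,M]$. This proves the lower bound, and Theorem 3.1 attains it. □

Note that $Q_N\le E_N\le2Q_N$ and $\rho_k=\Delta/(4c_k)+O(c_k^{-2})$.

## 4. The Optimal Rate for Nonquadratic Value Functions

The numbers (1.5) increase strictly and satisfy

$$(\beta_k-\beta_{k-1})^2=\theta_k(\beta_k^2-1).\tag{4.1}$$

The following scheme extends the method of [15] to variable penalties. Start from $z^0=a^0=y^0$, and for $k\ge1$ compute

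$$\begin{aligned}
\check y^k&=\frac{(\beta_{k-1}^2-1)a^{k-1}+2\beta_{k-1}(\beta_k-\beta_{k-1})z^{k-1}}{(1-\theta_k)(\beta_k^2-1)},\\
u^k&=\operatorname*{argmin}_u\Big\{p(u)-(\check y^k)^\top u+\frac{c_k}2\|u\|^2\Big\},\\
a^k&=\check y^k-(c_k+m)u^k,\qquad w^k=\check y^k-(c_k+M)u^k,\\
z^k&=\frac{\beta_{k-1}}{\beta_k}z^{k-1}+\Big(1-\frac{\beta_{k-1}}{\beta_k}\Big)w^k.
\end{aligned}\tag{4.2}$$

By (4.1), the two weights in $\check y^k$ sum to $1$. Each step solves one ordinary augmented Lagrangian subproblem.

**Theorem 4.1.** *For every $d$, every $p\in\mathcal P$ and every $N$, the scheme (4.2) satisfies $\|z^N-\bar y\|\le\|y^0-\bar y\|/\beta_N$.*

*Proof.* Put $\xi(u)=a(u)-\bar y$ and $s(u)=\bar y-w(u)$, so that $\xi+s=\Delta u$. The function

$$\Phi(u)=p(u)-p(0)-\bar y^\top u-\frac m2\|u\|^2$$

is convex, and its gradient $\xi$ is $\Delta$-Lipschitz. Define $\varphi=\xi^\top s+\frac12\|\xi\|^2-\Delta\Phi$. For two points $u,u'$, with primes marking values at $u'$, expansion gives

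$$\varphi'-\varphi-s^\top(\xi'-\xi)=\Delta\big[\Phi-\Phi'-\xi'^\top(u-u')\big]-\tfrac12\|\xi'-\xi\|^2\ge0.\tag{4.3}$$

The inequality is the standard one for convex functions with Lipschitz gradient [11, Theorem 2.1.5]. Since $\xi$, $s$ and $\varphi$ vanish at $0$, it implies $0\le\varphi\le s^\top\xi$.

Let a subscript $k$ denote evaluation at $u^k$, with $u^0=0$, and put $\zeta_k=z^k-\bar y$. For $k\ge1$, stationarity gives $a^k=a(u^k)$, $w^k=w(u^k)$ and $a^k-\theta_kw^k=(1-\theta_k)\check y^k$. Hence

$$(\beta_k^2-1)(\xi_k+\theta_ks_k)=(\beta_{k-1}^2-1)\xi_{k-1}+2\beta_{k-1}(\beta_k-\beta_{k-1})\zeta_{k-1},$$

$$\beta_k\zeta_k=\beta_{k-1}\zeta_{k-1}-(\beta_k-\beta_{k-1})s_k.$$

For $k=1$, the coefficient of $\xi_0$ is zero. Taking squared norms in the second identity, and using the first together with (4.1), we obtain

$$\beta_k^2\|\zeta_k\|^2-\beta_{k-1}^2\|\zeta_{k-1}\|^2=(\beta_{k-1}^2-1)s_k^\top\xi_{k-1}-(\beta_k^2-1)s_k^\top\xi_k.$$

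On the other hand, (4.3) and $\varphi_k\le s_k^\top\xi_k$ give

$$(\beta_k^2-1)\varphi_k-(\beta_{k-1}^2-1)\varphi_{k-1}\le(\beta_{k-1}^2-1)s_k^\top(\xi_k-\xi_{k-1})+(\beta_k^2-\beta_{k-1}^2)s_k^\top\xi_k.$$

The two right-hand sides sum to zero. Thus $\beta_k^2\|\zeta_k\|^2+(\beta_k^2-1)\varphi_k$ is nonincreasing. Its initial value is $\|\zeta_0\|^2$, and $\varphi_N\ge0$. □

The lower bound uses the following numbers.

**Lemma 4.1.** *Let $\theta_1,\dots,\theta_N\in(0,1)$, let $\beta_k$ be given by (1.5), and let $\varrho>0$. Put $\kappa_k=\beta_k/(\beta_k-\beta_{k-1})>1$ for $k\le N$, and $\kappa_{N+1}=1$. There are $\delta_1,\dots,\delta_{N+1}>0$ with $\sum_i\delta_i^2=\varrho^2$ and $\delta_{N+1}=\varrho/\beta_N$ such that the numbers $\eta_k=\sum_{j<k}\delta_j^2+\kappa_k\delta_k^2$ satisfy*

$$\eta_k-\eta_{k+1}=\theta_k\kappa_k(\kappa_k-1)\delta_k^2>0,\qquad 1\le k\le N.\tag{4.4}$$

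*Proof.* By (4.1), $1-\theta_k\kappa_k=(\beta_{k-1}\beta_k-1)/(\beta_k^2-1)>0$. Define positive $\delta_k$ by

$$\kappa_{k+1}\delta_{k+1}^2=(\kappa_k-1)(1-\theta_k\kappa_k)\delta_k^2,$$

scaled so that $\sum_i\delta_i^2=\varrho^2$. This recurrence is equivalent to (4.4). Put $I_k=(\beta_k^2-1)\kappa_{k+1}\delta_{k+1}^2+\sum_{j>k}\delta_j^2$. Then

$$I_k-I_{k-1}=\frac{\beta_{k-1}(\beta_{k-1}\beta_k-1)-(\beta_{k-1}^2-1)\beta_k-(\beta_k-\beta_{k-1})}{\beta_k-\beta_{k-1}}\,\delta_k^2=0.$$

Hence $\varrho^2=I_0=I_N=\beta_N^2\delta_{N+1}^2$. □

**Theorem 4.2.** *Let $d\ge3N+1$, $y^0\in\mathbb R^d$, $R>0$ and $\epsilon\in(0,1)$. For every multiplier method with bounds $\{c_k\}$, there is $p\in\mathcal P\cap C^\infty$ such that $\bar y=\nabla p(0)$ satisfies*

$$\|y^0-\bar y\|\le R,\qquad \|\widehat y^N-\bar y\|\ge(1-\epsilon)R/\beta_N.$$

*Proof.* Assume $y^0=0$ and $R=1$. Apply Lemma 4.1 with $\varrho<1$ and with numbers $\theta_k'\in(\theta_k,1)$ in place of $\theta_k$. By continuity of (1.5), these can be chosen so that $\delta_{N+1}>(1-\epsilon)/\beta_N$, where $\beta_N$ still belongs to the original $\theta_k$. Choose $\tau>0$ so small that

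$$\varrho+2\sqrt\tau\le1,\qquad \delta_{N+1}-2\sqrt\tau\ge\frac{1-\epsilon}{\beta_N},\qquad 2\tau<\min_{k\le N}(\theta_k'-\theta_k)\kappa_k(\kappa_k-1)\delta_k^2.\tag{4.5}$$

*The functions.* For orthonormal vectors $e_1,\dots,e_{N+1}$, to be chosen successively, put

$$v_i=\sum_{j<i}\delta_je_j+\kappa_i\delta_ie_i,\qquad \ell_i(a)=\eta_i-v_i^\top a,\qquad G_k(a)=\mathbb E\max_{i\le k}\big(\ell_i(a)+Z_i\big).$$

Here the $Z_i$ are independent random variables with a $C^\infty$ density supported in $[-\tau,\tau]$. They serve only to smooth the maximum. The function $G_k$ is convex and $C^\infty$, and it depends only on $e_1,\dots,e_k$. Moreover, $-\nabla G_k$ takes its values in $\operatorname{conv}\{v_1,\dots,v_k\}$. Define

$$p_k(u)=\frac m2\|u\|^2+\max_a\Big\{a^\top u-\frac1\Delta\Big(\frac12\|a\|^2+G_k(a)\Big)\Big\}.\tag{4.6}$$

The maximizer is the unique solution of $a+\nabla G_k(a)=\Delta u$, and

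$$\nabla p_k(u)=mu+a,\qquad \nabla^2p_k(u)=mI+\Delta\big(I+\nabla^2G_k(a)\big)^{-1}.$$

Thus $p_k\in\mathcal P\cap C^\infty$. Its maps (2.1) are $a(u)=a$ and $w(u)=-\nabla G_k(a)$.

*The choice of $e_k$.* Let $k\le N$. Suppose that $e_j$, $a^j$ and the answers are fixed for $j<k$. They determine $\psi_k$. Choose a $k$-dimensional subspace $F$ orthogonal to all these $e_j$ and $a^j$.

For each unit vector $\nu\in F$, take $e_k=\nu$ and let $u_\nu$ minimize $p_k+\psi_k$. By uniqueness and the implicit function theorem, $u_\nu$ and $w(u_\nu)$ depend continuously on $\nu$. We have

$$w(u_\nu)=b(\nu)+t(\nu)\nu,\qquad b(\nu)\in\operatorname{span}\{e_1,\dots,e_{k-1}\},\qquad 0\le t(\nu)\le\kappa_k\delta_k.$$

The map $b$ sends a $(k-1)$-sphere continuously into a $(k-1)$-dimensional space. By the Borsuk–Ulam theorem, $b(\nu)=b(-\nu)$ for some $\nu$; for $k=1$ this is trivial. Replacing $\nu$ by $-\nu$ if necessary, we may therefore assume $\nu^\top\Psi_k(b(\nu))\le0$.

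Fix $e_k=\nu$, answer with $u^k=u_\nu$ and $p_k(u^k)$, and put $a^k=a(u^k)$. Lemma 2.2 gives

$$e_k^\top a^k=\nu^\top\Psi_k\big(b(\nu)+t(\nu)\nu\big)\le\theta_kt(\nu)\le\theta_k\kappa_k\delta_k.\tag{4.7}$$

After $N$ steps, choose $e_{N+1}$ orthogonal to $\widehat y^N$ and to all $e_j,a^j$ with $j\le N$. Set $p=p_{N+1}$.

*Consistency of the answers.* Let $i>k$. All $e_j$ with $j>k$ are orthogonal to $a^k$. By (4.4) for $\theta'$, together with (4.7) and (4.5),

$$\ell_k(a^k)-\ell_i(a^k)=\eta_k-\eta_i-(\kappa_k-1)\delta_k\,e_k^\top a^k\ge(\theta_k'-\theta_k)\kappa_k(\kappa_k-1)\delta_k^2>2\tau.$$

Hence $G_{N+1}=G_k$ near $a^k$, and $a^k$ is also the maximizer in (4.6) for $p(u^k)$. So $p$ and $p_k$ have the same value and gradient at $u^k$. The method, applied to $p$, therefore receives exactly the constructed answers.

*The error.* Put $v=v_{N+1}=\sum_i\delta_ie_i$. Since $v_i^\top v=\eta_i$, every $\ell_i$ vanishes at $v$. In particular, $-v=\nabla\ell_{N+1}$ is a subgradient of $\max_i\ell_i$ at $v$. Thus $v$ minimizes the $1$-strongly convex function $\frac12\|a\|^2+\max_i\ell_i(a)$.

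By (4.6), $\bar y$ minimizes $\frac12\|a\|^2+G_{N+1}(a)$. The two functions differ by at most $\tau$, so $\|\bar y-v\|\le2\sqrt\tau$. Finally, $\|v\|=\varrho$ and $\|\widehat y^N-v\|\ge\delta_{N+1}$. The assertions follow from (4.5). □

From (1.5) and (4.1) one obtains

$$1-\sqrt{\theta_k}\le\frac{\beta_{k-1}}{\beta_k}\le\frac{1-\theta_k}{1+\theta_k},$$

and both bounds equal $\Delta/(2c_k)+O(c_k^{-2})$. On $\mathcal P$, the ALM update has Jacobian $\nabla^2p(\nabla^2p+cI)^{-1}$, so (1.3) bounds its ratio at every step. For $m=-M$ this bound is $M/c+O(c^{-2})$. On that class, no multiplier method improves the leading constant of the classical update uniformly in the dimension.

## 5. The Asymptotic Rate on a Fixed Problem

The preceding examples depend on $N$. Our last result uses one problem for all $N$, with one constraint and the $C^2$ regularity assumed in [16].

**Theorem 5.1.** *Let $d=1$, $t\in(m,M)$, $y^0\in\mathbb R$ and $R>0$. Let $\omega_k>0$ tend to zero. For every multiplier method with bounds $\{c_k\}_{k\ge1}$, run for infinitely many steps, there are $p\in\mathcal P$ and $C>0$ such that $p''(0)=t$, $|y^0-p'(0)|\le R$ and*

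$$|\widehat y^N-p'(0)|\ge C\prod_{k=1}^N\frac{\omega_k}{c_k+M}\qquad\text{for all }N\ge1.$$

*Proof.* Assume $y^0=0$ and $R=1$, and put $\widehat y^0=0$. Take $\chi\in C^\infty(\mathbb R)$ supported in $[-1,1]$, with $\chi(s)=s$ for $|s|\le\frac12$. Then $A=\max|\chi''|\ge2$. Put

$$\omega_0=\frac{\min\{t-m,M-t\}}{2A}\le\frac\Delta8.$$

Lowering finitely many $\omega_k$ affects only $C$, so we may assume $\omega_k\le\omega_0$. Define

$$r_0=\frac12,\qquad r_{k+1}=\frac{\omega_{k+1}r_k}{c_{k+1}+M},\qquad s_k=\frac{r_k}{2\omega_k}.$$

Since $c_k+M>\Delta$, we have $r_{k+1}\le r_k/8$ and $s_{k+1}\le s_k/8$. For numbers $\tau_j\in\{-r_j,0,r_j\}$, let

$$p_k(u)=\frac t2u^2+\sum_{j=0}^k\tau_js_j\chi(u/s_j).$$

The second derivative of the $j$-th summand is bounded by $2A\omega_j$ and is supported in $s_j/2\le|u|\le s_j$. These sets are disjoint and $\omega_j\to0$. Hence $p_k\in\mathcal P$, and $p_k$ converges uniformly with two derivatives to some $p\in\mathcal P$. The limit satisfies $p''(0)=t$ and $|p'(0)|=|\sum_j\tau_j|\le1$.

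Suppose that $\tau_0,\dots,\tau_{k-1}$ and the first $k$ answers are fixed. They determine $\widehat y^k$ and $\psi_{k+1}$. The three possible values of $p_k'(0)$ are spaced $r_k$ apart. Choose $\tau_k$ so that $p_k'(0)$ is at distance at least $r_k/2$ from both $\widehat y^k$ and $-\psi_{k+1}'(0)$.

Answer the next subproblem using $p_k$. Since $0<(p_k+\psi_{k+1})''\le c_{k+1}+M$, its minimizer satisfies

$$|u^{k+1}|\ge\frac{r_k}{2(c_{k+1}+M)}=s_{k+1}.$$

All later summands vanish there together with their derivatives, so this answer is also correct for $p$. Finally,

$$|\widehat y^k-p'(0)|\ge\frac{r_k}2-\sum_{j>k}r_j\ge\frac{r_k}2-\frac{r_k}7\ge\frac{r_k}3.\qquad\square$$

Let $c_k\to\infty$ and $\alpha>0$, and take $\omega_k=c_k^{-\alpha/2}$. By Lemma 2.1 and Theorem 5.1, no multiplier method has error ratios $O(c_k^{-1-\alpha})$ on all $C^2$ problems satisfying the Jacobian uniqueness conditions. The exponent of the penalty parameter in the estimates of [16] is therefore optimal among these methods.
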